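# A Short Proof of the Generalization Bound for Lipschitz-Minimal Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the generalization theorem of de Oliveira, Wang, Manchester and Sontag for approximate interpolants of nearly minimal Lipschitz constant. The main step is to write down a smooth near-minimizer as the logarithm of a finite sum over the data. The argument uses no compactness in function spaces, no convolution and no external covering theorem. It gives explicit constants and holds for every sample size.

## I. Introduction

An overparameterized model can fit a dataset in many ways, and the quality of its predictions depends on which fit is selected. De Oliveira, Wang, Manchester and Sontag [1] study the rule that selects a fit with nearly the smallest Lipschitz constant. Their main result [1, Theorem 3] has two parts. First, such a fit can be found in any model class that is dense in $C^1$. Second, given $N$ uniform samples of a Lipschitz function on $[0,1]^n$, every such fit has, with high probability, uniform error $O((\log N/N)^{1/n})$ plus twice the fitting tolerance.

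The argument in [1] obtains a minimizer from the Arzelà–Ascoli theorem and lower semicontinuity. It reaches the model class by mollification or by Moreau–Yosida regularization. It then controls the sample through a covering-radius theorem of Reznikov and Saff [2].

The contribution of this note is a proof of the same theorem that needs none of these tools. We reduce the fitting problem to finitely many inequalities between pairs of data points. Raising the allowed slope slightly makes all of them strict, and then one explicit formula, (6) below, gives a smooth fit with room to spare. Density applies directly to this function. The sampling estimate is a union bound over a grid.

The ingredients are classical. The maximum-of-cones formula is McShane's [3], and its use with bounded noise is familiar from set-membership identification [4]. The least slope compatible with noisy data appears in Calliess [5, Eq. (1)], and our Lemma 2 is a one-sided form of [5, Lemmas 2.6 and 2.7]. Replacing a maximum by a log-sum-exp, and a norm by a regularized square root, is standard in optimization [6], [7]; log-sum-exp is applied to distance functions in [8]. The union bound is folklore, and a covering argument of the same kind is used for a nonsmooth McShane-type estimator in [9, Appendix B]. What we add is the combination of these devices into a short proof of the theorem of [1]. No result from these references is assumed below.

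## II. Setup and Preliminaries

### A. Definitions

Throughout, $\mathcal D=[0,1]^n$ and $\|\cdot\|$ is the Euclidean norm. We write $L(\mathcal D)$ for the set of Lipschitz functions $f:\mathcal D\to\mathbb R$, and $l_f$ for the least Lipschitz constant of $f$. Since $\mathcal D$ is convex, the mean value theorem gives $l_f\le\|\nabla f\|_\infty$ for $f\in C^1(\mathcal D)$.

A class $L_0\subset C^1(\mathcal D)$ is called *dense* if it is dense in $C^1(\mathcal D)$ for the norm $\|f\|_\infty+\|\nabla f\|_\infty$. This is the hypothesis called density in the $C^{0,1}$ topology in [1]. The class need not be a vector space.

Fix $g\in L(\mathcal D)$ and $\bar\varepsilon\ge0$. An *$\bar\varepsilon$-noisy dataset* for $g$ consists of pairs $(x_i,y_i)\in\mathcal D\times\mathbb R$, $i=1,\dots,N$, with $|y_i-g(x_i)|\le\bar\varepsilon$. Inputs may repeat, and nothing else is assumed about the noise. The training loss and the generalization error are
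$$
\ell(f):=\max_i|f(x_i)-y_i|,\qquad \mathcal L(f,g):=\max_{x\in\mathcal D}|f(x)-g(x)|.
$$

### B. Problem statement

For a tolerance $\varepsilon>\bar\varepsilon$, the Lipschitz-minimal interpolation problem is
$$
\underset{f\in L(\mathcal D)}{\text{minimize}}\quad l_f\qquad\text{subject to}\quad \ell(f)\le\varepsilon. \tag{1}
$$
A function $f\in L(\mathcal D)$ is *feasible* if $\ell(f)\le\varepsilon$. In particular, $g$ is feasible. The one step that we share with [1] is the following use of the triangle inequality.

**Lemma 1.** *If every point of $\mathcal D$ is within distance $h$ of some $x_i$, then every feasible $f$ satisfies*
$$
\mathcal L(f,g)\le(l_f+l_g)h+\varepsilon+\bar\varepsilon. \tag{2}
$$

*Proof.* The function $f-g$ is $(l_f+l_g)$-Lipschitz, and its absolute value at each $x_i$ is at most $\varepsilon+\bar\varepsilon$. ∎

## III. Explicit Lipschitz-Minimal Interpolation

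We begin by solving (1) in closed form.

**Lemma 2.** *Problem (1) has a minimizer $f^*$, and $l_{f^*}$ is the least $\lambda\ge0$ such that*
$$
y_i-y_j\le2\varepsilon+\lambda\|x_i-x_j\|\qquad\text{for all } i,j. \tag{3}
$$

*Proof.* By the triangle inequality, (3) holds with $\lambda=l_f$ for every feasible $f$, for instance $g$. The inequalities are closed conditions on $\lambda$, so a least $\lambda\ge0$ exists, and it is at most $l_f$ for every feasible $f$. For this $\lambda$, set
$$
f^*(x):=\max_i\big(y_i-\lambda\|x-x_i\|\big)-\varepsilon. \tag{4}
$$
This function is $\lambda$-Lipschitz. The term $i=j$ gives $f^*(x_j)\ge y_j-\varepsilon$, and (3) gives $f^*(x_j)\le y_j+\varepsilon$. So $f^*$ is feasible and optimal. ∎

### A. Near-minimizers in a dense class

Density cannot be applied to (4), which has corners and meets the constraint with equality. The next proof removes both obstacles with one formula.

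**Lemma 3.** *If $L_0$ is dense and $\rho>0$, there is a feasible $\underline f\in L_0$ with $l_{\underline f}\le l_{f^*}+\rho$.*

*Proof.* Put $M:=l_{f^*}+\rho/2$. For all $i,j$,
$$
s_{ij}:=2\varepsilon+M\|x_i-x_j\|-(y_i-y_j)>0. \tag{5}
$$
This follows from (3) if $x_i\ne x_j$, and from $y_i-y_j\le2\bar\varepsilon<2\varepsilon$ if $x_i=x_j$. For $k>0$, define the smooth functions
$$
u(x):=\sum_{i=1}^N\exp\Big(ky_i+2-\sqrt{1+k^2M^2\|x-x_i\|^2}\Big),\qquad F:=\frac{\log u}{k}-\varepsilon. \tag{6}
$$
The gradient of each exponent has norm at most $kM$. Hence $\|\nabla u\|\le kMu$, that is, $\|\nabla F\|\le M$.

The term $i=j$ alone gives $u(x_j)\ge e^{ky_j+1}$, so $F(x_j)>y_j-\varepsilon$. In the other direction, dropping the $1$ under the square root and using (5),
$$
e^{k(F(x_j)-y_j-\varepsilon)}=e^{-k(y_j+2\varepsilon)}u(x_j)\le\sum_{i=1}^N e^{2-ks_{ij}}\longrightarrow0\qquad(k\to\infty).
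$$
Fix $k$ so that the last sum is less than $1$ for every $j$. Then $F(x_j)<y_j+\varepsilon$ for every $j$, and so $\ell(F)<\varepsilon$.

By density, there is $\underline f\in L_0$ with
$$
\|\underline f-F\|_\infty+\|\nabla\underline f-\nabla F\|_\infty\le\min\{\varepsilon-\ell(F),\ \rho/2\}.
$$
It satisfies $\ell(\underline f)\le\varepsilon$ and $l_{\underline f}\le M+\rho/2=l_{f^*}+\rho$. ∎

### B. The bound under random sampling

We can now prove [1, Theorem 3]. That theorem asserts the existence of constants $k_1,k_2$ and a sample-size threshold $N_0$, all depending only on $n$. We obtain it with $k_1=2\sqrt n$, $k_2=e$ and $N_0=1$.

**Theorem 1.** *Let $L_0\subset C^1(\mathcal D)$ be dense, let $g\in L(\mathcal D)$, and let $N\ge1$. Consider an $\bar\varepsilon$-noisy dataset for $g$ whose inputs $x_1,\dots,x_N$ are independent and uniform on $\mathcal D=[0,1]^n$. For any $\delta\in(0,1)$, $\rho>0$ and $\varepsilon>\bar\varepsilon$:*

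*(i) for every realization of the data, (1) has a minimizer $f^*$, and there is a feasible $\underline f\in L_0$ with $l_{\underline f}\le l_{f^*}+\rho$;*

*(ii) with probability at least $1-\delta$, all feasible $\underline f$ with $l_{\underline f}\le l_{f^*}+\rho$ satisfy*
$$
\mathcal L(\underline f,g)\le(2l_g+\rho)\,2\sqrt n\left(\frac{\log(eN/\delta)}{N}\right)^{1/n}+2\varepsilon. \tag{7}
$$

*Proof.* Part (i) is Lemmas 2 and 3. For (ii), set
$$
t:=\log(eN/\delta)>1,\qquad a:=(N/t)^{1/n},\qquad m:=\max\{1,\lfloor a\rfloor\},
$$
so that $a<m+1\le2m$. Divide $\mathcal D$ into $m^n$ closed cubes of side $1/m$. If $m=1$, the only cube contains a sample. If $m\ge2$, then $m^n\le N/t\le N$, and the probability that some cube contains no sample is at most
$$
m^n(1-m^{-n})^N\le Ne^{-N/m^n}\le Ne^{-t}<\delta.
$$
Thus, with probability at least $1-\delta$, every cube contains a sample. On this event, every point of $\mathcal D$ is within distance $\sqrt n/m\le2\sqrt n/a$ of a sample.

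Since $g$ is feasible, $l_{\underline f}\le l_{f^*}+\rho\le l_g+\rho$. Lemma 1 with $h=2\sqrt n/a$ now gives (7). ∎

The event used in the proof depends only on the inputs. On it, (7) holds simultaneously for all $g$, all admissible noise values, all $\rho$ and $\varepsilon$, and all choices of $\underline f$. No measurable selection of $\underline f$ is needed.

### C. Discussion

The table compares the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Existence of $f^*$ | Arzelà–Ascoli and lower semicontinuity of the Lipschitz seminorm | The finite maximum (4) |
| Smooth near-minimizer | Mollification in $W^{1,\infty}$, or extension to $\mathbb R^n$ followed by Moreau–Yosida regularization | The finite sum (6) |
| Random sampling | The covering theorem of [2], a volume bound for balls near the boundary, and a conversion of constants | A union bound over a grid |
| Constants | Unspecified | $k_1=2\sqrt n$, $k_2=e$, $N_0=1$ |

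Working from the data also settles a point that the arguments in [1] pass over. Both smoothing arguments there are applied to $g$, so as written they give $l_{\underline f}\le l_g+\rho$. This suffices for the error estimate, but part (i) asserts $l_{\underline f}\le l_{f^*}+\rho$, and $l_{f^*}$ can be much smaller than $l_g$. Smoothing $f^*$ instead may destroy feasibility, so that route needs a further step, such as first mixing $f^*$ with $g$. Formula (6) gives the stated slope and strict feasibility together.

## IV. Conclusions

We proved the generalization theorem for Lipschitz-minimal interpolation from the triangle inequality, one gradient computation and a union bound. The hypotheses are those of [1], the constants are explicit, and no minimum sample size is required. Like the original theorem, the result concerns real-valued functions, and it does not estimate how large a model from $L_0$ must be. Since (6) is explicit, it offers a concrete target for such estimates.
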